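# Optimal reduction of the mean field equation for large-scale populations of conductance-based neurons with analytic gating kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The McKean-Vlasov-Fokker-Planck equation of a population of conductance-based neurons has one dimension for each gating variable. We determine how far it can be reduced on a fixed time interval. The cells have arbitrarily many ohmic channels of Hodgkin-Huxley type, with bounded total conductance, at most $\kappa$ gates per channel, bounded gate exponents and deterministic initial gate values. The rates are holomorphic and uniformly bounded in a Bernstein ellipse of parameter $e^\chi$ around a voltage window, outside which the voltage dependence of the channels is frozen. The worst-case error of the best reduction to $n$ channels is
$$\exp\Big(-\Big(\frac{3\chi}{2\pi^2\kappa}+o(1)\Big)\log^2 n\Big).$$
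This holds for the potential distribution, with the error taken over all stimuli. In the presence of noise it also holds for the law of a trajectory under any one fixed stimulus. The rate is attained by keeping $n$ of the original channels and changing their conductances. For noiseless populations with deterministic initial data and unrestricted stimuli, arbitrary nonlinear models of Fitzhugh-Nagumo type with $n$ recovery variables can improve at most the constant in the exponent.

**Key words.** Computational neuroscience. Conductance-based neural models. Mean-field limits. Model reduction. Lower bounds. Integer partitions.

## 1 Introduction

A nerve cell carries many kinds of voltage-gated channels, and each kind adds variables to a realistic model of it. For a single cell the extra cost is moderate. For a large population, which is described by a probability distribution on the state space of one cell, each new variable is a new dimension of a partial differential equation.

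Gandolfo, Rodriguez and Tuckwell [1] used the Klimontovich method to obtain such an integro-partial differential equation (IPDE) for noisy Hodgkin-Huxley (HH) type cells with any number of gating variables and with plastic synapses. Equations of this kind are justified rigorously in [2,3]. The theory in [1] is proposed for cells of arbitrary dimension, as a cheaper alternative to repeated simulation. Its computations, however, concern Fitzhugh-Nagumo (FN) cells with at most three variables. This raises the question of how many channels the IPDE must retain to reach a given accuracy.

Conductance-based cells have been reduced by separating time scales and by merging gates with similar kinetics [4,5,6]. Population equations have been reduced by moment closure [7] and by numerical projection [8]. To our knowledge, this literature contains neither an optimal rate uniform in the number of channels nor a lower bound valid for all reductions.

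We obtain both, on a fixed time interval, for the class of cells with bounded analytic rates and bounded total conductance defined in section 2.1. In the worst case, the number of channels that is necessary and sufficient for accuracy $\varepsilon$ is
$$\exp\Big((\pi+o(1))\sqrt{\tfrac{2\kappa}{3\chi}\log(1/\varepsilon)}\Big).$$
It does not depend on the original number of channels. It grows more slowly than every power of $1/\varepsilon$ and faster than every power of $\log(1/\varepsilon)$. The constant comes from the Hardy-Ramanujan formula for partitions.

Several of our tools come from approximation theory. The upper bound combines Taylor expansion in infinitely many parameters [9], the counting of weighted multi-indices [10,11] and Tchakaloff's selection of quadrature nodes [12]. Rates of the form $\exp(-c\log^p n)$ are known in numerical integration [13]. The final steps of the lower bounds are the entropy argument of [14], applied to fading-memory systems in [15], and the antipodal argument of [16].

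Lower bounds for whole classes of holomorphic functions, such as those of [17], do not apply here, because an observer of the population sees only the particular functionals that a noisy membrane potential produces. The main work is to show that these lose essentially no information. We do this by comparing Brownian paths that differ only in the order of a few loops.

In section 2, we define the model and derive the optimal error. In section 3, we consider reduced models that are not of HH type, in particular those of FN type. Section 4 collects the parameter values used in the proofs. Section 5 concludes.

## 2 Reduction of the integro-partial differential equation for populations of cells with many channels

### 2.1 The dynamical system for a population

Potentials are rescaled so that the window of interest is $[-1,1]$, and we put $\bar V=\max(-1,\min(1,V))$. We fix positive numbers $\chi,\Lambda,g_{\max},T$ and integers $\kappa,q\ge1$.

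A *rate* is a holomorphic function on the ellipse
$$\mathscr E=\{\cos\theta:\ |\operatorname{Im}\theta|<\chi\}$$
that has modulus at most $\Lambda$ there and is nonnegative on $[-1,1]$. The Chebyshev polynomials satisfy $|T_k|\le e^{\chi k}$ on $\mathscr E$. The $k$-th Chebyshev coefficient of a rate has modulus at most $2\Lambda e^{-\chi k}$.

A *gate* consists of two rates $\alpha,\beta$ and an initial value $R^0\in[0,1]$. A *protocol* is a measurable function $v:[0,T]\to[-1,1]$. Under a protocol, the gate obeys $\dot R=\alpha(v)(1-R)-\beta(v)R$. With $\lambda=\alpha+\beta$, the solution is
$$R[v](t)=R^0e^{-\int_0^t\lambda(v)}+\int_0^t\alpha(v(s))\,e^{-\int_s^t\lambda(v)}\,ds\ \in[0,1].\tag{1}$$

A *channel* has a conductance $g\ge0$, a reversal potential $E\in[-1,1]$, and between $1$ and $\kappa$ gates of its own. Its open fraction is $O=\prod_iR_i^{q_i}$, with integers $1\le q_i\le q$. A *cell* $\mathcal C$ is a finite list of channels whose total conductance is at most $g_{\max}$. Its ionic current is
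$$I_{\mathcal C}[v](t)=\sum_{\text{channels}}g\,(E-v(t))\,O[v](t).$$
The classical HH channels belong to this class with $\kappa=2$, $q=4$ and suitable $\chi,\Lambda$.

The letters $c,C$ denote positive constants that depend only on the fixed data. They never depend on the cells or on their number of channels. Since rates are uniformly Lipschitz on $[-1,1]$,
$$|I_{\mathcal C}|\le2g_{\max},\qquad |I_{\mathcal C}[v](t)-I_{\mathcal C}[v'](t)|\le C|v(t)-v'(t)|+C\int_0^t|v-v'|.\tag{2}$$

Each cell also has synaptic variables $\phi\in\mathbb R^\ell$, with $\ell$ fixed. In a network of $K$ cells, cell $i$ receives the current $K^{-1}\sum_jM(V_i,\phi_i,V_j,\phi_j)$. The mean field limit is
$$dV=\Big(F(V,\phi)+I_{\mathcal C}[\bar V](t)+I_{ext}(t)+\int M(V,\phi,\cdot)\,d\mathcal L_t\Big)dt+\beta_V\,dW,\qquad \dot\phi=\Omega(V,\phi),\tag{3}$$
where $\mathcal L_t$ is the law of $(V,\phi)(t)$. The leak $F$ and the coupling $M$ are bounded and Lipschitz, and $\Omega$ is Lipschitz. These three functions are fixed and do not involve the gates. A *stimulus* is any bounded measurable $I_{ext}$. Initial laws have a finite first moment.

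The coefficients are Lipschitz when the gates lie in $[0,1]$, so (3) is well posed [18]. If the cell has $m$ gates, the law $f$ of $(V,R_1,\dots,R_m,\phi)$ is a weak solution of the IPDE
$$\partial_tf=-\partial_V\Big[\Big(F+\sum g(E-\bar V)O+I_{ext}+\int Mf\Big)f\Big]-\sum_{j=1}^m\partial_{R_j}\big[(\alpha_j-\lambda_jR_j)f\big]-\nabla_\phi\!\cdot(\Omega f)+\frac{\beta_V^2}{2}\partial_V^2f .$$
This is the equation of [1] for our class of cells. With $n$ channels, its dimension is at most $1+\ell+\kappa n$.

### 2.2 Statistical measures of the error and their relation to the voltage clamp

We compare the populations built from two cells $\mathcal C,\mathcal C'$ in two ways.

* **Response to stimuli.** Fix $\beta_V\ge0$. Let $d_1(\mathcal C,\mathcal C')$ be the supremum of the 1-Wasserstein distance between the laws of $V(t)$ and $V'(t)$, over $t\le T$, all stimuli and all common initial laws of $(V,\phi)$. It dominates the difference of the mean potentials.
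* **Law of a trajectory.** Fix $\beta_V>0$, one initial law and one stimulus, which may be zero. Let $d_2(\mathcal C,\mathcal C')$ be the total variation distance between the laws $\mathbb P,\mathbb P'$ of the trajectory of $(V,\phi)$ on $[0,T]$.

We now relate both distances to the voltage clamp quantities
$$\|\mathcal C-\mathcal C'\|=\sup_{v,\,t\le T}\big|I_{\mathcal C}[v](t)-I_{\mathcal C'}[v](t)\big|,$$
$$\Delta[v](t)=\int_0^t\big(I_{\mathcal C}[v]-I_{\mathcal C'}[v]\big),\qquad \delta_\tau=\sup_{v,\,t\le\tau}|\Delta[v](t)|.$$
Throughout, $D$ is a sufficiently large integer.

*Upper bounds.* Solve (3) for both cells with the same noise and initial data. Put $e(t)=\mathbb E(|V-V'|+|\phi-\phi'|)(t)$. By (2) and the Lipschitz assumptions,
$$\mathbb E\big|V(t)-V'(t)-\Delta[\bar V](t)\big|+\mathbb E|\phi(t)-\phi'(t)|\le C\int_0^te .$$
For $t\le\tau\le T$, Gronwall's lemma gives
$$e(t)\le C\delta_\tau,\qquad \mathbb E\big|V(t)-V'(t)-\Delta[\bar V](t)\big|\le C\tau\delta_\tau.\tag{4}$$
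In particular $d_1\le C\|\mathcal C-\mathcal C'\|$.

Let $b_t,b'_t$ be the two drifts of the potential, regarded as functionals of the same trajectory. They are bounded, and $|b_t-b'_t|\le\|\mathcal C-\mathcal C'\|+Ce(t)$. Girsanov's theorem and Pinsker's inequality then give $d_2\le C\|\mathcal C-\mathcal C'\|$.

*Lower bound for the mean potential.* Suppose that $\tau\le D^{-6}$ and $\delta:=\delta_\tau\ge e^{-2\chi D}$. The noise can be much larger than $\delta$, so we need a continuity estimate for $\Delta$ that is proportional to $\delta$.

Take two protocols $v=\cos\theta$ and $v'=\cos\theta'$ on $[0,\tau]$, with $\theta,\theta'$ in $[0,\pi]$. For $t\le\tau$, let
$$\psi(z)=\Delta\Big[\cos\Big(\theta+z\,\frac{\theta'-\theta}{\|\theta'-\theta\|_\infty}\Big)\Big](t).$$
By (1), $\psi$ is holomorphic and bounded by a constant $C_0$ on the strip $|\operatorname{Im}z|\le\chi/2$. On the real axis its argument is a protocol, so $|\psi|\le\delta$ there. The three lines theorem yields
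$$|\psi(z)|\le\delta\,(C_0/\delta)^{2|\operatorname{Im}z|/\chi}\le C\delta\qquad\text{for }|\operatorname{Im}z|\le1/D.$$
By Cauchy's estimate, $|\psi'|\le CD\delta$ on the real axis. Since $\arccos$ is Hölder continuous with exponent $1/2$,
$$|\Delta[v](t)-\Delta[v'](t)|\le CD\delta\,\|v-v'\|_\infty^{1/2}.\tag{5}$$

By (2), $\Delta$ is continuous in the $L^1$ norm. Hence there are $t\le\tau$ and a smooth protocol $v$ with $v(0)=0$ and $|\Delta[v](t)|\ge3\delta/4$. Take $V(0)=0$ and $I_{ext}=\dot v$. All other drift terms are bounded, so $\mathbb E\sup_{[0,\tau]}|\bar V-v|\le C\sqrt\tau$. From (4) and (5),
$$|\mathbb EV(t)-\mathbb EV'(t)|\ge\delta\big(\tfrac34-CD\tau^{1/4}-C\tau\big)\ge\delta/2 .$$

*Lower bound for the trajectory law.* Put
$$Y=\int_0^T\operatorname{sign}(b_t-b'_t)\,(dV_t-b'_t\,dt).$$
Its mean is $0$ under $\mathbb P'$ and $\mathbb E\int_0^T|b-b'|$ under $\mathbb P$. Under both laws, $|Y|>x$ has probability at most $Ce^{-cx^2}$. We integrate $\mathbb P(Y>x)-\mathbb P'(Y>x)$ separately over $|x|\le D$ and $|x|>D$, and obtain
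$$\mathbb E\int_0^T|b-b'|\le2Dd_2+Ce^{-cD^2}.$$
The synaptic terms of $b$ and $b'$ differ by at most $2\|M\|_\infty d_2$. Therefore
$$\mathbb E\sup_{t\le T}|\Delta[\bar V](t)|\le CDd_2+Ce^{-cD^2}.$$
Let $\mathbb Q$ be the trajectory law with the drift of $V$ removed. Since $b$ is bounded, $d\mathbb Q/d\mathbb P$ has bounded second moment under $\mathbb P$. Thus $\mathbb Q(S)^2\le C\,\mathbb P(S)$ for every event $S$. We have proved the following.

**Lemma 1.** *For any two cells and all large $D$:*

(a) *$d_1\le C\|\mathcal C-\mathcal C'\|$ and $d_2\le C\|\mathcal C-\mathcal C'\|$.*

(b) *Let $\tau\le D^{-6}$ and $\delta_\tau\ge e^{-2\chi D}$. For $V(0)=0$ and any deterministic $\phi(0)$, some stimulus separates the two mean potentials by at least $\delta_\tau/2$ at some time $t\le\tau$.*

(c) *For every $x>0$,*
$$x\;\mathbb Q\Big(\sup_{t\le T}|\Delta[\bar V](t)|\ge x\Big)^2\le CDd_2+Ce^{-cD^2}.$$

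### 2.3 Removal of channels

Write the Chebyshev expansions of a gate as $\alpha=\sum\alpha^{(k)}T_k$ and $\lambda=\sum\lambda^{(k)}T_k$. For complex $z$, define
$$\alpha_z=\sum_{k\ge0}z^k\alpha^{(k)}T_k,\qquad \lambda_z=z\lambda^{(0)}+\sum_{k\ge1}z^k\lambda^{(k)}T_k .$$
Using these functions in (1) for all gates of a channel defines $O_z[v](t)$, with $O_1=O$.

For $|z|\le e^{\chi-1/\sqrt D}$, both $|\alpha_z|$ and $|\lambda_z|$ are at most $C\sqrt D$ on $[-1,1]$. On this disc, $O_z$ is therefore holomorphic and bounded by $e^{C\sqrt D}$. Let $O^D$ be its Taylor polynomial of degree $D$ at $0$, evaluated at $z=1$. Cauchy's estimates give
$$|O[v](t)-O^D[v](t)|\le e^{-\chi D+C\sqrt D}\qquad\text{for all $v$ and all }t\le T.\tag{6}$$

Fix the list of exponents $(q_i)$. There are finitely many such lists. Then $O^D[v](t)$ is a polynomial in the parameters $R^0,\alpha^{(k)},\lambda^{(k)}$ of the gates, with coefficients that depend only on $v$ and $t$. Its monomials satisfy three restrictions:

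* for each gate, the degree in $(R^0,\alpha^{(0)},\dots,\alpha^{(D)})$ is at most $q$, and no other $\alpha^{(k)}$ occurs;
* for each gate, the degree in $\lambda^{(0)}$ is at most $D$;
* if $\nu^i_k$ is the power of $\lambda^{(k)}$ in gate $i$, then $\sum_i\sum_{k\ge1}k\nu^i_k\le D$.

The sequence $(\nu^i_k)_{k\ge1}$ describes a partition that has $\nu^i_k$ parts equal to $k$. By the Hardy-Ramanujan formula [19], the number $\mathsf p(j)$ of partitions of $j$ satisfies
$$\log\mathsf p(j)=\pi\sqrt{2j/3}+O(\log(j+2)).\tag{7}$$
If $j_1+\dots+j_\kappa\le D$, then $\sum_i\sqrt{j_i}\le\sqrt{\kappa D}$. Hence there are at most $D^Ce^{\pi\sqrt{2\kappa D/3}}$ monomials.

To each channel, attach the vector consisting of $1$, these monomials, and these monomials multiplied by $E$. By Carathéodory's theorem, a nonnegative combination of vectors of $\mathbb R^d$ is a nonnegative combination of at most $d$ of them. We apply this, for each list of exponents, to the combination whose coefficients are the conductances. The new conductances preserve both $\sum g$ and $\sum g(E-v)O^D[v]$. Together with (6), this proves the following.

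**Proposition 2.** *From every cell $\mathcal C$ one can form a cell $\mathcal C'$ by keeping at most $D^Ce^{\pi\sqrt{2\kappa D/3}}$ channels and changing only their conductances, so that $\|\mathcal C-\mathcal C'\|\le e^{-\chi D+C\sqrt D}$.*

### 2.4 A family of cells indexed by partitions

Let $r=\lceil\sqrt D\log D\rceil$. Let $\Pi$ be the set of partitions of $\lfloor D/\kappa\rfloor$ into at most $r$ parts, each at most $r$. We write $\nu=(\nu_1,\dots,\nu_r)$ for the multiplicities of the parts.

By the theorem of Erdős and Lehner [20], the proportion of partitions of $j$ with more than $\sqrt j\log j$ parts tends to zero. By conjugation, the same holds for partitions with a part larger than $\sqrt j\log j$. Thus $|\Pi|\sim\mathsf p(\lfloor D/\kappa\rfloor)$.

Put $\lambda_*=\Lambda e^{-\chi}/2$ and $R_\infty(v)=(2+v)/4$. To each $\nu$ we associate the gate $R_\nu$ given by
$$\lambda_\nu=\lambda_*\Big(1+\frac1{2r}\sum_{k=1}^r\nu_ke^{-\chi k}T_k\Big),\quad \alpha_\nu=\lambda_\nu R_\infty,\quad\beta_\nu=\lambda_\nu(1-R_\infty),\quad R^0=\tfrac12.\tag{8}$$
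Since $\sum\nu_k\le r$, we have $|\lambda_\nu-\lambda_*|\le\lambda_*/2$ on $\mathscr E$. Hence $\alpha_\nu$ and $\beta_\nu$ are rates. All these gates have the same activation curve and start at their resting value for the potential $0$.

For each subset $S\subset\Pi$ with $\kappa$ elements, take a channel with $O_S=\prod_{\nu\in S}R_\nu$ and $E=1$. By (7), the number $N$ of these channels satisfies
$$\log N=\pi\sqrt{2\kappa D/3}+O(\log D).\tag{9}$$
Every conductance vector $g\in[0,g_{\max}/N]^N$ defines a cell $\mathcal C_g$.

We shall need to prescribe the time integrals of $T_1,\dots,T_r$ along a protocol. Let $v_j=\cos\frac{(2j+1)\pi}{2r+2}$ for $0\le j\le r$. For $h>0$ and $x\in[-h/2,h/2]^r$, put
$$s_j(x)=2h+\frac2{r+1}\sum_{k=1}^rx_kT_k(v_j)\ \in[h,3h].$$
The discrete orthogonality of the Chebyshev polynomials gives
$$\sum_js_j(x)=2(r+1)h,\qquad\sum_js_j(x)T_k(v_j)=x_k\quad(1\le k\le r).\tag{10}$$

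### 2.5 The response of the family to a Brownian potential

Let $B$ be a Brownian motion with a fixed variance $\sigma^2>0$ per unit time and a fixed initial law. Let $D^{-6}\le\tau\le T$, and consider the protocol $v(t)=\bar B(t/\tau)$. We derive a lower bound for $\Delta[v]$ when the two cells are $\mathcal C_g$ and $\mathcal C_{g'}$. Put
$$\eta=D^{-4},\qquad h=D^{-12},\qquad a=\frac{\tau\lambda_*}{2r},\qquad \xi=\frac{ah}{8}.$$
The inequalities between these parameters that we use are checked in section 4. Durations of pieces of path are measured in the time of $B$.

*Step 1: coupled Brownian motions.* A *transit* from $y$ to $y'$ is a Brownian path started at $y$ and stopped when it hits $y'$. A *loop* at $y$ of nominal length $s$ is a Brownian path started at $y$ and stopped at its first visit to $y$ after time $s$.

Let $u_0=1/(8\kappa)$. We concatenate the following independent pieces.

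1. A transit from $B(0)$ to $0$.
2. For $i=1,\dots,\kappa$, two loops $L_i^-,L_i^+$ at $0$ of nominal length $u_0$, followed by the $i$-th *probe*. The probe goes by transits through $0,v_0,v_1,\dots,v_r,0$. At each $v_j$ it makes a *pause*, which is a loop at $v_j$ of nominal length $s_{ij}$. The $s_{ij}$ are independent and uniform on $[h,3h]$.
3. A final Brownian path started at $0$ and never stopped.

For $\epsilon\in\{-,+\}^\kappa$, let $B^\epsilon$ be the concatenation in which $L_i^{\epsilon_i}$ is the second loop of the $i$-th pair. By the strong Markov property, every $B^\epsilon$ has the law of $B$. Let $v^\epsilon$ be the corresponding protocol.

Put $\Theta=3e^{2\lambda_*T}$. Let $\mathcal G$ be the event on which all the following hold:

* the first transit lasts at most $u_0$, and so do the transits of each probe taken together;
* each $L_i^\pm$ lasts at most $2u_0$, and $\pm L_i^\pm<1/2$ during at most a fraction $1/(6\Theta)$ of its duration;
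* the final path stays in $[-1/2,1/2]$ up to time $u_0$.

The total transit time of a probe has the law of a hitting time at distance at most $4$. The other conditions do not involve $D$ or $\tau$, and they have positive probability by the support theorem. Hence $\mathcal G$ has probability at least $c$. It does not depend on the pauses.

From now on we condition on all pieces other than the pauses, and assume that $\mathcal G$ holds. We only consider pauses that last at most $4h$. The path up to time $u_0$ of its final piece then lasts at most $7/8+4\kappa(r+1)h\le1$.

*Step 2: an alternating sum.* For a piece $w$ of duration $|w|$, put $x_k(w)=\int_0^{|w|}T_k(\bar w)$. By (1) and (8), this piece acts on the gate $R_\nu$ by the affine map
$$R\mapsto\mu_\nu(w)R+(1-\mu_\nu(w))R^*_\nu(w),$$
where
$$\mu_\nu(w)=e^{-\tau\lambda_*|w|}\prod_{k=1}^r\exp\big(-ae^{-\chi k}x_k(w)\big)^{\nu_k}.\tag{11}$$
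Here $R^*_\nu(w)$ is a weighted time average of $R_\infty(\bar w)$. The weight is positive and varies by a factor of at most $\Theta$.

On $\mathcal G$, the weighted average of $\pm\bar L_i^\pm$ is therefore at least $\frac56\cdot\frac12-\frac16=\frac14$. It follows that $R^*_\nu(L_i^+)-R^*_\nu(L_i^-)\ge1/8$.

The two orders of the $i$-th pair give affine maps with the same slope. Their difference is the constant
$$\omega_{\nu,i}=(1-\mu_\nu(L_i^+))(1-\mu_\nu(L_i^-))\big(R^*_\nu(L_i^+)-R^*_\nu(L_i^-)\big)\ge c\tau^2.$$
Consequently, at any time in the final piece,
$$R_\nu[v^\epsilon]=R_\nu[v^{(-,\dots,-)}]+\sum_{i=1}^\kappa\mathbf 1_{\{\epsilon_i=+\}}\,\omega_{\nu,i}\,\mu_\nu(w_i).\tag{12}$$
Here $w_i$ is the path from the end of the $i$-th pair to the time considered. The number $\mu_\nu(w_i)$ does not depend on $\epsilon$.

Let $[t_1,t_2]$ be the interval of real time that corresponds to the first $u_0$ units of the final piece. It is the same for all $\epsilon$. Define
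$$\Sigma=\sum_\epsilon\epsilon_1\cdots\epsilon_\kappa\big(\Delta[v^\epsilon](t_2)-\Delta[v^\epsilon](t_1)\big).$$
Expand each $O_S$ by (12). The alternating sum keeps only the terms that contain all $\kappa$ indicators. These terms correspond to the orderings $\boldsymbol\nu=(\nu^1,\dots,\nu^\kappa)$ of $S$.

Let $y_{ik}$ be the sum of $x_k$ over the pauses of the probes $i,\dots,\kappa$, and put $z_{ik}=\exp(-ae^{-\chi k}y_{ik})$. Separating the pauses from the other pieces in (11), we find
$$\Sigma=\Xi\,P(z),\qquad P(z)=\sum_S\ \sum_{\boldsymbol\nu\text{ ordering }S}(g_S-g'_S)\,c_{\boldsymbol\nu}\prod_{i,k}z_{ik}^{\nu^i_k}.\tag{13}$$
The factor $\Xi\ge e^{-\kappa\lambda_*T}$ collects the terms $e^{-\tau\lambda_*|w|}$ of the pauses. The coefficient $c_{\boldsymbol\nu}$ is the integral over $[t_1,t_2]$ of $(1-v)\prod_i\omega_{\nu^i,i}$ times the multipliers of the other pieces. It does not depend on the pauses, and $c_{\boldsymbol\nu}\ge c\tau^{2\kappa+1}$.

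The monomials in (13) are distinct. So $P$ has a coefficient of modulus at least $c\tau^{2\kappa+1}\|g-g'\|_\infty$.

*Step 3: a lower bound for the polynomial.* Put $d=\kappa r$. The polynomial $P$ has $d$ variables and total degree at most $d$. If $z_{ik}$ is given the weight $k$, its weighted degree is at most $D$. Both degree bounds persist in the variables
$$\zeta_{ik}=\frac{z_{ik}-1}{\xi e^{-\chi k}}.$$
Let $\|P\|$ be the maximum of $|P|$ over $\zeta\in[-1,1]^d$.

Expand $P$ in products of Chebyshev polynomials of the $\zeta_{ik}$. The multi-indices obey the same two degree bounds, so there are at most $\binom{2d}{d}\le4^d$ terms. Each coefficient has modulus at most $2^d\|P\|$.

The moduli of the coefficients of $T_j$ sum to at most $(1+\sqrt2)^j$. For $T_j(\zeta_{ik})$, regarded as a polynomial in $z_{ik}$, they therefore sum to at most $(5e^{\chi k}/\xi)^j$. Hence every coefficient of $P(z)$ has modulus at most $(40/\xi)^de^{\chi D}\|P\|$. Since $\xi\ge D^{-19}$, step 2 gives
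$$\|P\|\ge\|g-g'\|_\infty\,e^{-\chi D}D^{-Cr}.\tag{14}$$

Markov's inequality states that $\max|p'|\le d^2\max|p|$ on $[-1,1]$ for every polynomial $p$ of degree at most $d$. Applied in each variable, it shows that $|P|\ge\|P\|/2$ on some subcube of $[-1,1]^d$ of side $1/(2d^3)$.

On $[-1,1]$ we have $h/16\le|dy_{ik}/d\zeta_{ik}|\le h/4$, and $y_{ik}=0$ when $\zeta_{ik}=0$. So there is a point $y^*\in[-h/4,h/4]^d$ such that
$$\|y-y^*\|_\infty\le\frac h{64d^3}\quad\Longrightarrow\quad|P(z)|\ge\|P\|/2.\tag{15}$$

*Step 4: the probability of suitable pauses.* Put $x^*_{ik}=y^*_{ik}-y^*_{i+1,k}$, with $y^*_{\kappa+1,k}=0$, and let $s^*_{ij}=s_j(x^*_i)$. Call the pause $(i,j)$ *good* if three conditions hold: $|s_{ij}-s^*_{ij}|\le\eta h$, the pause lasts at most $s_{ij}+\eta h$, and it stays within $\eta$ of $v_j$.

The first condition has probability at least $\eta/2$. Given $s_{ij}$, the arcsine law shows that the second has probability
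$$\frac2\pi\arctan\sqrt{\eta h/s_{ij}}\ge c\sqrt\eta.$$
A displacement by $\eta$ within time $4h$ has probability at most $4\sigma^2h/\eta^2=o(\sqrt\eta)$. So each pause is good with probability at least $c\eta^{3/2}$. By independence, all pauses are good with probability at least $D^{-Cr}$.

For a good pause, the bound $|T_k'|\le r^2$ shows that its integral $x_k$ differs from $s^*_{ij}T_k(v_j)$ by at most $6r^2\eta h$. If all pauses are good, (10) gives
$$\|y-y^*\|_\infty\le6\kappa(r+1)r^2\eta h\le\frac h{64d^3}.$$
Then (13), (14) and (15) imply $|\Sigma|\ge\|g-g'\|_\infty e^{-\chi D}D^{-Cr}$.

At least one of the $2^\kappa$ protocols satisfies $\sup_{t\le\tau}|\Delta[v^\epsilon](t)|\ge2^{-\kappa-1}|\Sigma|$, and all of them have the law of $v$. Integrating over $\mathcal G$, we obtain the following.

**Proposition 3.** *For all $g,g'\in[0,g_{\max}/N]^N$ and $D^{-6}\le\tau\le T$, the protocol $v(t)=\bar B(t/\tau)$ satisfies*
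$$\sup_{t\le\tau}|\Delta[v](t)|\ge\|g-g'\|_\infty\,e^{-\chi D}D^{-Cr}$$
*with probability at least $D^{-Cr}$.*

### 2.6 The optimal error with $n$ channels

Suppose that $\|g-g'\|_\infty=g_{\max}/N$. By (9), $N\le D^{Cr}$. We apply Proposition 3 twice.

* Take $\tau=D^{-6}$ and a standard Brownian motion. The proposition bounds $\delta_\tau$ from below, and Lemma 1(b) applies.
* Take $\tau=T$, $\sigma^2=\beta_V^2T$ and $B(0)$ distributed as $V(0)$. Then $v$ has the law of $\bar V$ under $\mathbb Q$, and Lemma 1(c) applies.

For $j=1,2$ and a suitable constant $C_1$, it follows that
$$d_j(\mathcal C_g,\mathcal C_{g'})\ge\varepsilon_D:=e^{-\chi D}D^{-C_1r}.\tag{16}$$
For $j=1$, this separation is already attained by the mean potentials. The vertices of $[0,g_{\max}/N]^N$ thus give $2^N$ cells at mutual distance at least $\varepsilon_D$.

Now let $n\le N$. For a cell with at most $n$ channels, record the number of channels and their exponents. Record also the following numbers to precision $e^{-3\chi D}$: the conductances, the reversal potentials, the initial gate values, and the Chebyshev coefficients of index at most $3D$ of all rates. There are at most $\exp(C_2nD^2)$ possible records, and we may take $C_2\ge1$.

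For two cells with the same record, corresponding rates differ by at most $CDe^{-3\chi D}$ on $[-1,1]$. By (1),
$$\|\mathcal C-\mathcal C'\|\le C(n+D)e^{-3\chi D}.$$
By Lemma 1(a), their distance $d_j$ is less than $\varepsilon_D/3$.

Suppose that $N\log2>C_2nD^2$. If each of the $2^N$ cells were at distance less than $\varepsilon_D/3$ from a cell with at most $n$ channels, two of these approximations would have the same record. This contradicts (16). Hence one of the $2^N$ cells has no such approximation.

Proposition 2 and Lemma 1(a) give the opposite bound. With $D$ chosen in terms of $n$ as in section 4, we finally obtain the main result.

**Theorem 1.** *For the cells and populations of section 2.1 and the distances of section 2.2, let*
$$\mathcal E_{n,j}=\sup_{\mathcal C}\ \inf_{\mathcal C'\text{ with at most }n\text{ channels}}d_j(\mathcal C,\mathcal C').$$
*Then, for $j=1,2$ and $n\to\infty$,*
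$$\log\frac1{\mathcal E_{n,j}}=\frac{3\chi}{2\pi^2\kappa}\log^2n+O\big(\log n\,(\log\log n)^2\big).$$
*This rate is attained by keeping at most $n$ channels of $\mathcal C$ and changing their conductances.*

The leading term does not depend on the noise level, the synapses, the plasticity rule or the time $T$.

## 3 Application to fitted models and to models of Fitzhugh-Nagumo type

### 3.1 Models of any form with $n$ fitted parameters

Consider a procedure that assigns $n$ real parameters to each cell. We assume that they depend continuously on the conductances when the other data of the cell are fixed. From these parameters, the procedure predicts the mean potential as a function of time, stimulus and initial law. No assumption is made on how it does so. It may use a firing rate model, a moment closure or another IPDE.

The Borsuk-Ulam theorem states that a continuous map from the $(N-1)$-sphere to $\mathbb R^{N-1}$ takes the same value at some pair of antipodal points. For $n<N$, apply it to the boundary of the cube $[0,g_{\max}/N]^N$. There are two points $g,g'$, symmetric about the centre, that receive the same parameters. They satisfy $\|g-g'\|_\infty=g_{\max}/N$. By (16), the common prediction is wrong by at least $\varepsilon_D/2$ for one of the two cells. Taking the least $D$ with $N>n$ gives the following.

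**Corollary 4.** *For every such procedure, the supremum of the error over cells, stimuli, initial laws and $t\le T$ is at least*
$$\exp\Big(-\frac{3\chi}{2\pi^2\kappa}\log^2n-C\log n\,(\log\log n)^2\Big).$$

### 3.2 Models with $n$ recovery variables and arbitrary nonlinearities

The preceding arguments count parameters. They do not exclude a model with few variables whose nonlinearities are complicated and designed for one particular cell.

An *FN type cell with $n$ recovery variables* is obtained by replacing $I_{\mathcal C}[\bar V]$ in (3) with $H(V,X)$, where
$$\dot X=G(V,X),\qquad X(0)=X^0\in\mathbb R^n.$$
The functions $G,H$ are only required to be locally Lipschitz and to give solutions on $[0,T]$ for every stimulus.

In this subsection $\beta_V=0$ and $(V,\phi)(0)=(0,0)$. All cells of the population then follow the same trajectory, and the synaptic current is $M(V,\phi,V,\phi)$. The error of a reduction is the supremum of the absolute difference of the potentials, over all stimuli and $t\le T$. Let $\mathcal E_n^{FN}$ be the supremum over $\mathcal C$ of the infimum of this error over $(G,H,X^0)$.

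A cell with at most $\lfloor n/\kappa\rfloor$ channels is of FN type. Theorem 1 therefore gives $\mathcal E^{FN}_n\le e^{-c\log^2n}$. For the opposite bound, we find two histories that leave the reduced model in the same state but that the true cell distinguishes.

*The cell.* We now let $r$ be the least even integer such that $N:=2^{r/2}\ge n+2\ell+2$, and put $h=4^{-r}$. Let $\Pi'$ be the set of the $N$ vectors $\nu\in\{0,1\}^r$ that vanish at even indices. For each $\nu\in\Pi'$, the cell $\mathcal C$ has one channel, with the single gate (8), $O=R_\nu$, $E=1$ and $g=g_{\max}/N$. Only odd Chebyshev polynomials occur, so $\lambda_\nu(0)=\lambda_*$ for all $\nu$.

We work in real time, so (11) holds with $\tau=1$ and $a=\lambda_*/(2r)$. Define the symmetric matrix
$$\mathsf A_{\nu\nu'}=\prod_{k\text{ odd}}\vartheta_k^{\nu_k\nu'_k},\qquad \vartheta_k=\exp(-ae^{-\chi k}h/2).$$
It is the tensor product of the matrices $\begin{pmatrix}1&1\\1&\vartheta_k\end{pmatrix}$. In the operator norm of $\ell^\infty$,
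$$\|\mathsf A^{-1}\|\le\prod_{k\text{ odd}}\frac2{1-\vartheta_k}\le e^{Cr^2}.\tag{17}$$

A *step probe* with moments $x$ holds the potential at $v_j$ for the time $s_j(x)$, for $j=0,\dots,r$. By (10), the integral of $T_k$ along it is $x_k$.

*A sphere of histories.* A *marker* of strength $u\in[-1,1]$ holds the potential at $-1,0,1,0$ for the times $h,(1+u)h,h,(1-u)h$. The integrals of the odd $T_k$ along it vanish. The slope of its affine action on $R_\nu$ does not depend on $u$. The only term of this action that depends on $u$ is
$$\tfrac14\big(1-e^{-\lambda_\nu(1)h}\big)e^{-\lambda_*(1-u)h}.$$

Let $u=(u_{\nu'})_{\nu'\in\Pi'}$ lie on the boundary of $[-1,1]^N$. The protocol $v_u$ consists of $N$ markers of strengths $u_{\nu'}$, in a fixed order, each followed by a step probe. We choose the probes so that, for odd $k$, the integral of $T_k$ over everything after marker $\nu'$ equals $\nu'_kh/2$. This is possible because consecutive targets differ by at most $h/2$. The even moments of the probes are set to zero.

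The total duration is $t_0=N(2r+6)h$, which tends to zero. Let $t_{\nu'}$ be the time remaining after marker $\nu'$. By (11),
$$R_\nu[v_u](t_0)-R_\nu[v_{-u}](t_0)=\tfrac12\big(1-e^{-\lambda_\nu(1)h}\big)\sum_{\nu'}\mathsf A_{\nu\nu'}\,e^{-\lambda_*(h+t_{\nu'})}\sinh(\lambda_*hu_{\nu'}).$$
Since $\|u\|_\infty=1$, (17) gives
$$\max_\nu\big|R_\nu[v_u](t_0)-R_\nu[v_{-u}](t_0)\big|\ge e^{-Cr^2}.\tag{18}$$

Extend $v_u$ by zero and convolve it with a smooth probability density supported in a short interval of positive times. Increase $t_0$ accordingly. If the interval is short enough, the change in $L^1$ is small uniformly in $u$, and (18) persists with a larger $C$. The protocols now vanish at $0$ and at $t_0$, and $u\mapsto v_u$ is continuous in $C^1$.

Let $\phi_u$ solve $\dot\phi_u=\Omega(v_u,\phi_u)$ with $\phi_u(0)=0$. The stimulus
$$I_u=\dot v_u-F(v_u,\phi_u)-I_{\mathcal C}[v_u]-M(v_u,\phi_u,v_u,\phi_u)$$
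makes the true potential equal to $v_u$. It depends continuously on $u$.

Apply $I_u$ to an arbitrary FN type cell. Its full state at time $t_0$, together with $\phi_u(t_0)$, is a continuous function of $u$ with values in $\mathbb R^{n+2\ell+1}$. Since $n+2\ell+1\le N-1$, the Borsuk-Ulam theorem gives a point $u$ at which this function takes the same value as at $-u$.

*Reading the difference.* After the stimuli $I_u$ and $I_{-u}$, the true cell has potential $0$ and the same value of $\phi$. Only the gates differ. Taking $t_0$ as the new origin of time, we obtain two cells $\mathcal C^\pm$ whose initial gate vectors $R^\pm$ satisfy (18).

Clamp both cells by the step probe with moments $\nu'h/2$, and then hold them at $0$ for the time $h$. During this last period, $\Delta$ changes by
$$\frac{g_{\max}}N\,e^{-2\lambda_*(r+1)h}\,\frac{1-e^{-\lambda_*h}}{\lambda_*}\,\big(\mathsf A(R^+-R^-)\big)_{\nu'}.$$
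By (17) and (18), this has modulus at least $e^{-Cr^2}$ for some $\nu'$. Hence $\delta_\tau\ge e^{-C_3r^2}$ for $\tau=(2r+3)h$ and a constant $C_3$.

Lemma 1(b), with $D=\lceil C_3r^2/\chi\rceil$, provides a common continuation of the two stimuli under which the true potentials differ by at least $\delta_\tau/2$. The reduced model gives the same potential in both cases. Its error is therefore at least $\delta_\tau/4$. Since $r=O(\log n)$, we have proved the following.

**Theorem 2.** *Consider the cells of section 2.1 in a noiseless population started at $(V,\phi)=(0,0)$, with the error taken over all stimuli. For all large $n$,*
$$e^{-C\log^2n}\le\mathcal E^{FN}_n\le e^{-c\log^2n}.$$
*The lower bound is attained by an explicit cell with $O(n)$ gates.*

## 4 Parameter settings

* **Section 2.2.** The condition $\tau\le D^{-6}$ gives $D\tau^{1/4}\le D^{-1/2}\to0$.

* **Section 2.5.** Here $r=\lceil\sqrt D\log D\rceil$, $\eta=D^{-4}$ and $h=D^{-12}$. Thus $rh\to0$ and $h/\eta^2=\eta=o(\sqrt\eta)$. For large $D$, the number $\xi=\tau\lambda_*h/(16r)$ lies in $[D^{-19},1/2]$. The inequality $6\kappa(r+1)r^2\eta h\le h/(64d^3)$ is equivalent to $384\kappa^4(r+1)r^5\eta\le1$. It holds for large $D$ because $r^6=O(D^3\log^6D)$.

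* **Sections 2.6 and 3.1.** We have $r\log D=O(\sqrt D\log^2D)=o(D)$. So the hypothesis $\delta_\tau\ge e^{-2\chi D}$ of Lemma 1(b) holds, and the term $e^{-cD^2}$ in Lemma 1(c) is negligible.

  For the upper bound in Theorem 1, take the largest $D$ for which Proposition 2 guarantees at most $n$ channels. For the lower bound, take the least $D$ with $N\log2>C_2nD^2$. For Corollary 4, take the least $D$ with $N>n$. In each case $\pi\sqrt{2\kappa D/3}=\log n+O(\log D)$. Therefore
$$\chi D=\frac{3\chi}{2\pi^2\kappa}\log^2n+O(\log n\log\log n),\qquad r\log D=O\big(\log n\,(\log\log n)^2\big).$$
These are the leading term and the remainder in both statements.

* **Section 3.2.** Here $N=2^{r/2}$ and $h=4^{-r}$, so $t_0$ and $\tau$ are exponentially small in $r$, while $D=O(r^2)$. Hence $\tau\le D^{-6}$ and $t_0+\tau\le T$ for large $n$.

## 5 Conclusion

For cells with uniformly bounded analytic kinetics and bounded total conductance, on a fixed time interval, the IPDE of [1] can be replaced by an equation of the same form whose dimension does not depend on the original number of channels. Theorem 1 shows how far this can go. To make the reduction error as small as the finite size fluctuations $K^{-1/2}$ that the mean field closure neglects, the number of channels that is necessary and sufficient in the worst case is
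$$\exp\Big((\pi+o(1))\sqrt{\kappa\log K/(3\chi)}\Big).$$
No fixed power of $\log K$ is enough.

The results are asymptotic and concern the worst cell of a class. They do not measure the quality of the FN approximation to the classical four-dimensional HH model. The lower bounds for the mean potential use brief stimuli of large amplitude, whereas the bound for the trajectory law needs no stimulation.

The sharp constant refers to the number of channels or of fitted parameters. For the number of variables of an arbitrary nonlinear model, including one in which channels share gates, we have determined only the order of the exponent, and only without noise. The constant in that case and the effect of a fixed positive noise level remain open.
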